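\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}

\title{Minimum Drift Splitting of Random Walks: Logarithmic Laws in the Number of Channels and the Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the cumulative $L_1$ drift of a random walk can be reduced by splitting it into $k$ subsequences. Equivalently, we find the order of the optimal offline cost of $k$ servers on the line when the requests follow a random walk. For steps with zero mean and finite variance, the minimum drift per sample is of order $1/\log k$ if the steps are integer valued, and of order $1/\sqrt{\log k}$ if they have a density. If every sample must be assigned within a delay of $w\geq2$ samples, the same laws hold with $\min(k,w)$ in place of $k$. Without delay, splitting gains nothing. The upper and lower bounds both rest on a nearly uniform labeling of the excursions of the walk, which we build by lowering a logarithmic energy.
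\end{abstract}

\section{Introduction}

\subsection{Minimum Drift Splitting}
Gokcesu and Gokcesu \cite{gg} obtain the upper and lower envelopes of a time series by dividing its samples into two subsequences of least total $L_1$ drift. They compute this split exactly, bound the expected running time on i.i.d.\ and random walk inputs, and suggest splitting the two outputs again. After $d$ rounds, this yields $k=2^d$ subsequences, which we call channels. Their analysis shows what a split costs to compute. It leaves open how much drift further channels remove, and how long one must wait before assigning a sample.

For a series confined to a unit interval, $k$ horizontal bands bring the drift per sample down to $1/k$. Random walks behave differently. If we park $k$ channels on $k$ consecutive integers, a simple walk stays among them for about $k^2$ steps. We must then move every channel by about $k$, which costs as much as was saved. Because of this balance, it is not even clear whether the drift per sample tends to zero as $k$ grows.

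\subsection{Server Problems}
Splitting into $k$ channels is the offline $k$-server problem \cite{mms} on the line with free initial positions. It can be solved by minimum cost flow \cite{ckpv}, and it is studied under the name $k$-sequence partitioning in \cite{rss}.

Most work on servers compares online algorithms with this optimum. In every metric space, the work function algorithm is $k$-competitive \cite{ckz}, and a randomized ratio of $O(\log^2k)$ is given in \cite{oai}. Together with the elementary zero delay case of Theorem~\ref{thm:delay} below, the latter implies that a random walk needs drift $\Omega(1/\log^2k)$ per sample. This is the best lower bound that we can extract from earlier work. We know of no published upper bound that tends to zero with $k$.

\subsection{Subsequences of Random Walks}
The closest probabilistic work is that of Angel, Balka and Peres \cite{abp}. They show that the longest increasing subsequence of a centered walk with $T$ steps of finite variance has length $T^{1/2+o(1)}$. Their proof controls the length of a subsequence through its drift, and loses a factor $\exp(O(\sqrt{\log T\log\log T}))$. For the simple walk, they also construct weakly increasing subsequences with length of order $\sqrt T\log T$. These results concern one channel, which is free to collect atypical samples, whereas a split must account for every sample. A related subpolynomial effect occurs for distances in graphs built on critical branching trees \cite{chn}.

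\subsection{Random Matching and Logarithmic Energy}
We borrow several tools. The description of a walk by a branching process goes back to Harris \cite{harris}. We use the matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{akt}, and the Fourier method of Bobkov and Ledoux \cite{bl} to make it robust. The quadratic identity in Lemma~\ref{lem:flat} is the loop equation of random matrix theory \cite{joh}. The penalized minimization in Lemma~\ref{lem:label} follows Ekeland's variational principle \cite{eke}, and the density in Lemma~\ref{lem:rec} is a form of the classical Riesz product.

\subsection{Contributions and Organization}
Let $\gamma_k$ be the long run minimum drift per sample with $k$ channels, for a walk whose steps have zero mean and finite positive variance. Our main result, Theorem~\ref{thm:main}, is that
\begin{align*}
\gamma_k=\begin{cases}
\Theta(1/\log k), &\text{for integer valued steps},\\
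\Theta(1/\sqrt{\log k}), &\text{for steps with a density},
\end{cases}
\end{align*}
and that every other such walk lies between these two orders. Theorem~\ref{thm:delay} gives the corresponding laws for sequential rules with bounded delay.

\autoref{sec:formulation} defines the drift rate. \autoref{sec:method} labels the excursions of a simple walk, and uses the labels to build a slowly moving density that favors the position of the walk. \autoref{sec:analysis} proves the two theorems, and \autoref{sec:conclusion} lists what remains open.

\section{Problem Formulation}\label{sec:formulation}
\begin{definition}
The drift of a subsequence $x_{t_1},\ldots,x_{t_m}$ is $\sum_{i<m}|x_{t_{i+1}}-x_{t_i}|$. For a finite real sequence, $D_k$ is the least total drift of a partition into at most $k$ subsequences, which are called channels.
\end{definition}

The objective of \cite{gg} is $D_2$. Equivalently, $D_k$ is the least total movement of $k$ points, called servers, such that some server is at $x_t$ at each time $t$. Deleting samples cannot increase $D_k$, and repeating a sample immediately does not change it. Moving one sample by $\epsilon$ changes $D_k$ by at most $2\epsilon$.

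From now on, $x_t=\delta_1+\cdots+\delta_t$, where the steps are i.i.d.\ and
\begin{align}
\E[\delta_t]=0, && 0<\sigma^2\triangleq\E[\delta_t^2]<\infty.\label{eq:steps}
\end{align}
We write $D_k(T)$ for the value of $D_k$ on $x_1,\ldots,x_T$. The positive constants $c$ and $C$ may change from line to line, and depend at most on the law of the steps. A term $o(T)$ is a quantity whose ratio to $T$ tends to zero in probability while all other parameters stay fixed.

\begin{proposition}\label{prop:rate}
The ratio $D_k(T)/T$ converges almost surely and in mean to a constant $\gamma_k$, which is nonincreasing in $k$. Moreover,
\begin{align}
\gamma_kT-Ck\sqrt T\leq\E[D_k(T)]&\leq\gamma_kT,\label{eq:mean}\\
\operatorname{Var}(D_k(T))&\leq\sigma^2k^2T.\label{eq:var}
\end{align}
\begin{proof}
The quantity $D_k$ is nonincreasing in $k$, superadditive over adjacent time intervals, and at most $\sum_t|\delta_t|$. Kingman's subadditive ergodic theorem gives the limit and the upper bound in \eqref{eq:mean}.

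For the lower bound, serve consecutive blocks of length $T$ optimally, keeping all servers within the range of the current block. Passing to the next block costs at most $k$ times the range of the two blocks together, whose mean is at most $C\sqrt T$. Hence $\gamma_kT\leq\E[D_k(T)]+Ck\sqrt T$.

Replacing one step $\delta_t$ by $\delta_t'$ changes the drift of each channel by at most $|\delta_t-\delta_t'|$. The Efron--Stein inequality then gives \eqref{eq:var}.
\end{proof}
\end{proposition}

We denote the simple symmetric walk by $S_t$ and its rate by $\gamma_k^\circ\leq1$. The \emph{$\ell$-skeleton} of $S$, or of a standard Brownian motion, records the successive multiples of $\ell$ that it visits, ignoring immediate repetitions. The skeleton is $\ell$ times a simple walk, and it makes $T/\ell^2+o(T)$ steps by time $T$.

\section{Methodology}\label{sec:method}

\subsection{Excursion Forest}
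Fix integers $R\geq2$ and $K\geq\log R$, and let $Z=KR$. Consider the simple walk on $\{0,\ldots,R\}$ that reflects at both ends. A \emph{batch} consists of $Z$ consecutive excursions from $0$.

For $1\leq y\leq R$, a \emph{vertex} $v$ of height $|v|=y$ is a maximal time interval of the batch on which the walk is at least $y$. Its children are the vertices of height $y+1$ that it contains, and $\xi_v$ is their number. We order the vertices of each height by time.

The vertices form a branching forest with $Z$ roots at height one \cite{harris}. Below height $R$, the $\xi_v$ are independent with
\begin{align}
\mathbb{P}(\xi_v=j)=2^{-j-1}, && \E[\xi_v]=1, && \E[\xi_v^2]=3.
\end{align}
The number $Z_y$ of vertices at height $y$ thus has mean $Z$ and variance at most $2RZ$. Each vertex accounts for one up step and one down step, so a batch has $2KR^2$ steps on average.

\subsection{Balanced Labeling}
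We want labels that respect the time order, change little from parent to child, and are evenly spread at most heights. Branching makes such labels cluster. We measure the clustering of a finite positive measure $\mu$ on $\T=\R/\Z$ by its logarithmic energy
\begin{align}
I(\mu)&=-\iint\log|2\sin\pi(u-u')|\,d\mu(u)\,d\mu(u')\nonumber\\
&=\sum_{n\geq1}\frac{|\hat\mu(n)|^2}{n},\label{eq:energy}
\end{align}
where $\hat\mu(n)=\int e^{-2\pi inu}d\mu(u)$. We write $\|\cdot\|$ for the total variation norm and $\Leb$ for Lebesgue measure on $\T$. The first lemma says that a measure is nearly uniform if no motion of bounded speed lowers its energy quickly.

\begin{lemma}\label{lem:flat}
Let $\mu$ have mass $m$ and finite energy. For a smooth $g:\T\to\R$, let $\mu^s$ be the image of $\mu$ under $u\mapsto u+sg(u)$. If
\begin{align*}
\left|\frac{d}{ds}I(\mu^s)\Big|_{s=0}\right|\leq\lambda\max|g|
\end{align*}
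for every such $g$, then $\|\mu-m\,\Leb\|\leq C\sqrt\lambda$.
\begin{proof}
The measure $\mu$ has no atoms, and the derivative equals $-\pi$ times
\begin{align}
\iint(g(u)-g(u'))\cot\pi(u-u')\,d\mu(u)\,d\mu(u'),\label{eq:force}
\end{align}
where the integrand is bounded. By the Riesz representation theorem, \eqref{eq:force} equals $\int g\,d\nu$ for a signed measure with $\|\nu\|\leq\lambda$ and $\hat\nu(0)=0$.

With $a=e^{-2\pi iu}$ and $b=e^{-2\pi iu'}$, the cotangent is $-i(a+b)/(a-b)$. Taking $g(u)=e^{-2\pi inu}$, by linearity, gives
\begin{align}
\hat\nu(n)=-2i\Big(m\hat\mu(n)+\sum_{j=1}^{n-1}\hat\mu(j)\hat\mu(n-j)\Big)
\end{align}
for $n\geq1$. Therefore, the function $F(\zeta)=m+2\sum_{n\geq1}\hat\mu(n)\zeta^n$ on the unit disc satisfies
\begin{align}
F(\zeta)^2-m^2=2i\sum_{n\geq0}\hat\nu(n)\zeta^n.
\end{align}
Smirnov's theorem \cite[Ch.~3]{duren} states that, for any finite measure $\nu$, the mean of $|\sum_{n\geq0}\hat\nu(n)\zeta^n|^{1/2}$ over a circle $|\zeta|=r<1$ is at most $C\|\nu\|^{1/2}$.

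The real part of $F$ is the Poisson integral of $\mu$, so it is nonnegative. Hence $|F-m|\leq|F+m|$, and $|F-m|\leq|F^2-m^2|^{1/2}$. The mean of $|\operatorname{Re}F-m|$ over each circle is thus at most $C\sqrt\lambda$. Letting $r\to1$ proves the claim.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:label}
Using auxiliary randomness, the vertices of a batch can be given real labels $u_v$ with the following properties.
\begin{enumerate}
\item The labels at each height are nondecreasing in time. The roots have labels in $[0,1]$, and the label of a child is within $2/R$ of that of its parent.
\item The labels at each height are chosen before the numbers of children at that height are revealed.
\item If $N_{y,j}$ counts the vertices of height $y$ whose label lies in $[j/R,(j+1)/R)$ modulo one, then
\begin{align}
\E\sum_{y=1}^R\sum_{j=0}^{R-1}|N_{y,j}-K|\leq C\Big(\frac{\log R}{K}\Big)^{1/3}KR^2.\label{eq:balance}
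\end{align}
\end{enumerate}
\begin{proof}
A \emph{profile} of size $n$ is a nondecreasing function $U:\R\to\R$ with $U(s+n)=U(s)+1$. Let $\mu_U$ be the image on $\T$ of $Z^{-1}$ times Lebesgue measure on $(0,n]$ under $U$. Let $d(U,U')$ be the essential supremum of $|U-U'|$.

We construct a profile $U_y$ of size $Z_y$ for each height, starting from $U_1(s)=s/Z$. The $i$th vertex of height $y$ receives the label $U_y(i-\omega_{y,i})$, where the $\omega_{y,i}$ are independent and uniform on $(0,1)$.

Suppose that height $y$ has been labeled, and reveal its children. Let $\tilde U$ be the profile of size $Z_{y+1}$ whose value on $(i-1,i]$ is the label of the parent of the $i$th child. Then
\begin{align}
\hat\mu_{\tilde U}(n)=\frac1Z\sum_{|v|=y}\xi_ve^{-2\pi inu_v}.\label{eq:branch}
\end{align}
Let $\chi$ be the uniform law on $[-1/R,1/R]$. Convolving the generalized inverse of $\tilde U$ with $\chi$ and inverting again gives a profile $U'$ with $\mu_{U'}=\mu_{\tilde U}*\chi$ and $d(U',\tilde U)\leq1/R$.

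Put $\lambda=(\log R/K)^{2/3}$, and let $U_{y+1}$ minimize
\begin{align}
I(\mu_U)+\lambda\,d(U,U')\quad\text{subject to}\quad d(U,U')\leq1/R.\label{eq:step}
\end{align}
A minimizer exists by Helly's selection theorem and lower semicontinuity, and we choose it measurably. Write $\mu_y=\mu_{U_y}$, $d_1=0$ and $d_{y+1}=d(U_{y+1},U')$. At empty heights, set $\mu_y=0$ and $d_y=0$. The first two properties hold almost surely by construction.

Given $U_y$, the terms of \eqref{eq:branch} are independent. Their sum has mean $\hat\mu_y(n)$ and variance at most $3Z_y/Z^2$. Since $|\hat\chi|\leq1$ and $I(\chi)\leq C\log R$, \eqref{eq:energy} gives $\E I(\mu_{U'})\leq\E I(\mu_y)+C\log R/Z$. The profile $U'$ is admissible in \eqref{eq:step}, so
\begin{align}
\E I(\mu_{y+1})+\lambda\E d_{y+1}\leq\E I(\mu_y)+C\log R/Z.
\end{align}
We sum over $y$, using $I(\mu_1)=0$ and $I\geq0$, and obtain
\begin{align}
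\E\,\#\{y:d_y=1/R\}\leq\frac{CR\log R}{\lambda K}=CR\sqrt\lambda.\label{eq:bad}
\end{align}

Suppose that $y\geq2$ and $d_y<1/R$. For smooth periodic $g$ and small $|s|$, the profile $U_y+s\,g(U_y)$ is admissible, and its penalty exceeds that of $U_y$ by at most $\lambda|s|\max|g|$. So Lemma~\ref{lem:flat} applies to $\mu_y$. At every height, it follows that
\begin{align*}
\|\mu_y-\Leb\|\leq C\sqrt\lambda+|Z_y/Z-1|+2\cdot\mathbf{1}\{d_y=1/R\}.
\end{align*}
The middle term has mean at most $\sqrt{2/K}\leq C\sqrt\lambda$.

Finally, the preimage of an interval under $U_y$ is an interval, and we sampled one point from each $(i-1,i]$. Thus $N_{y,j}$ is within $2$ of $Z\mu_y([j/R,(j+1)/R))$, and
\begin{align}
\sum_j|N_{y,j}-K|\leq Z\|\mu_y-\Leb\|+2R.
\end{align}
Summing over $y$ and using \eqref{eq:bad} gives \eqref{eq:balance}.
\end{proof}
\end{lemma}

All labels lie in $[-2,3]$, and they act as a clock. If $v$ contains a time $s$ and $v'$ contains a time $s'\geq s$ of the same batch, then
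\begin{align}
u_{v'}\geq u_v-\tfrac2R\big||v|-|v'|\big|.\label{eq:clock}
\end{align}
Indeed, the ancestors of $v$ and $v'$ at height $\min(|v|,|v'|)$ contain $s$ and $s'$ respectively, so their labels are in order.

\subsection{Density Modulation}
The labels spread the vertices almost evenly over a torus. We next find a Lipschitz function on this torus that tends to increase from parent to child.

\begin{lemma}\label{lem:tilt}
There is an absolute constant $A$ such that the following holds for all large $R$ and $K=\lceil A\log R\rceil$. The labeled batch can be coupled with a random $1$-Lipschitz function $H:\T^2\to\R$, with $H(0,\cdot)=0$, such that $h_v\triangleq R\,H(|v|/R,u_v)$ satisfies
\begin{align}
\E\sum_v(h_v-h_{v^-})\geq cKR^2.\label{eq:tilt}
\end{align}
Here $v^-$ is the parent of $v$, and $h_{v^-}=0$ when $v$ is a root.
\begin{proof}
Let $n=\lfloor KR^2/18\rfloor$. Take independent uniform points $P_1,\ldots,P_n$ in $[1/3,2/3]^2$ and independent fair signs $\varepsilon_1,\ldots,\varepsilon_n$.

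By \cite{akt}, the shortest perfect matching between two independent uniform samples of size $n$ in this square has expected length at least $c\sqrt{n\log n}$. Kantorovich duality and symmetrization then give a $1$-Lipschitz function $H$ on the square, determined by the points and signs and vanishing at the center, with
\begin{align}
\E\sum_i\varepsilon_iH(P_i)\geq c\sqrt{n\log n}.\label{eq:akt}
\end{align}
Since $|H|\leq1/3$, we may set $H=0$ on $\{0\}\times\T$ and extend it to a $1$-Lipschitz function on $\T^2$.

We now grow the labeled forest one height at a time. Put $p_v=(|v|/R,u_v)\in\T^2$. Once height $y$ is labeled, consider the squares
\begin{align*}
\big((y-1)/R,\,y/R\big]\times\big[j/R,\,(j+1)/R\big).
\end{align*}
In each of them, pair as many points $P_i$ as possible with points $p_v$, without looking at the signs. If $v=v(i)$ is paired with $P_i$, set $\xi_v=0$ when $\varepsilon_i=1$, and otherwise draw $\xi_v$ conditioned on being positive. Draw all other $\xi_v$ afresh. Each sign is examined at most once and $\mathbb{P}(\xi_v=0)=1/2$, so the labeled forest has the correct law.

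Condition on all points and signs and on the labeled forest up to height $|v|<R$. The mean of $1-\xi_v$ is then $\varepsilon_i$ if $v=v(i)$, and zero if $v$ is unpaired. As $h_v=0$ at height $R$, the left side of \eqref{eq:tilt} equals
\begin{multline}
\E\sum_{|v|<R}h_v(1-\xi_v)\\
=R\,\E\sum_i\varepsilon_iH(P_i)-R\,\E\int H\,d\nu,\label{eq:split}
\end{multline}
where $\nu$ puts mass $\varepsilon_i$ at every $P_i$ and mass $-\varepsilon_i$ at $p_{v(i)}$ for every paired $i$.

It remains to bound the last term. The number of points $P_i$ in a square is binomial with mean at most $K/2$, so its expected excess over $K$ is at most one. By \eqref{eq:balance}, the expected number of unpaired points is at most $CA^{-1/3}n$. Given the points, the coefficient of $\varepsilon_i$ in $\nu$ does not depend on the signs at the same or greater heights. The terms of $\nu$ are therefore orthogonal, and for $m\in\Z^2$,
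\begin{align}
\E|\hat\nu(m)|^2\leq Cn\big(A^{-1/3}+\min(1,|m|^2/R^2)\big).
\end{align}
Gaussian smoothing at scale $n^{-1/2}$ changes $H$ by at most $Cn^{-1/2}$, while $\|\nu\|\leq2n$. Also, $\sum_m(1+|m|^2)|\hat H(m)|^2\leq C$. The Cauchy--Schwarz inequality gives
\begin{align*}
\E\Big|\int H\,d\nu\Big|
&\leq C\sqrt n+C\Big(\sum_m\frac{e^{-|m|^2/n}\,\E|\hat\nu(m)|^2}{1+|m|^2}\Big)^{1/2}\\
&\leq C\sqrt{n\,(A^{-1/3}\log n+\log K)}.
\end{align*}
For large $A$ and then large $R$, this is at most half of the bound in \eqref{eq:akt}. Hence \eqref{eq:split} is at least $cR\sqrt{n\log n}$, which is of order $KR^2$.
\end{proof}
\end{lemma}

We transfer this gain to the simple walk $S$ on $\Z$, at an arbitrary integer scale $\ell$. A \emph{cell} is an interval $[a\ell,(a+1)\ell)$ and a \emph{strip} is an interval $[aR\ell,(a+1)R\ell)$, where $a\in\Z$. For a finitely supported $f:\Z\to\R$ with zero sum, let
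\begin{align}
W_\ell(f)\triangleq\ell\sum_{z\in\ell\Z}\Big|\sum_{z'<z}f(z')\Big|.
\end{align}
In particular, $W_1(f)$ is the cost of transporting the negative part of $f$ to its positive part.

\begin{lemma}\label{lem:field}
There are absolute constants $\theta\in(0,1/2)$ and $R_0\geq3$ with the following property. For all $R\geq R_0$ and $\ell\geq1$, the walk $S$ can be coupled with functions $\psi_t:\Z\to[-1,1]$ that are constant on cells and sum to zero on strips. They change only at times $t$ with $S_t\in\ell\Z$, and
\begin{align}
\sum_{t\leq T}W_\ell(\psi_t-\psi_{t-1})&\leq\frac{CT}{\log R}+o(T),\label{eq:slow}\\
\sum_{t\leq T}\psi_t(S_t)&\geq2\theta T-o(T).\label{eq:gain}
\end{align}
\begin{proof}
We first note how long run averages are computed. Suppose that every cell or strip carries an i.i.d.\ sequence $Y_1,Y_2,\ldots$ with a common law of finite variance. For each $\epsilon>0$,
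\begin{align*}
\E\sup_n\Big(\Big|\sum_{j\leq n}(Y_j-\E Y_j)\Big|-\epsilon n\Big)<\infty.
\end{align*}
With probability tending to one, $S$ stays within $T^{2/3}$ of the origin up to time $T$. So when we add up initial segments of total length $O(T)$ over the visited cells or strips, we may replace each term by its mean with error $o(T)$. This holds however the lengths of the segments are chosen. In particular, unfinished terms contribute $o(T)$.

\emph{Construction.} The steps of the $\ell$-skeleton across the $R$ cells of one strip form a reflected walk on $\{0,\ldots,R\}$. From its first visit to $0$, cut it into batches, and equip them independently with labels and functions $H$ as in Lemma~\ref{lem:tilt}. Let $\psi_t=0$ on the strip until the first step of its first batch. The parts before the first batches have bounded mean length, and contribute $o(T)$. The number of batches by time $T$, over all strips, is
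\begin{align}
n_T=\frac{T}{2KR^2\ell^2}+o(T).
\end{align}
After each step of a batch, define for $0\leq y\leq R$
\begin{align}
\bar u(y)&=\max_v\Big(u_v-\tfrac2R\big|y-|v|\big|\Big),\\
\phi(y)&=R\,H(y/R,\bar u(y)),
\end{align}
where $v$ ranges over the vertices of the batch that have begun. On the cell between heights $y-1$ and $y$, let $\psi_t$ equal $(\phi(y)-\phi(y-1))/3$. We have $|\psi_t|\leq1$ because $\bar u$ is $(2/R)$-Lipschitz. The sum over the strip is zero because $\phi(0)=\phi(R)=0$.

\emph{Movement.} During a batch, $\bar u(y)$ is nondecreasing and stays in $[-4,3]$. Since $|H|\leq1/2$, the total variation of $\phi(y)$ is at most $8R$ per batch, including the change of batch. The left side of \eqref{eq:slow} is therefore at most $C\ell^2R^2n_T=CT/K+o(T)$. Likewise, the variations in time of the values of $\psi$ on all cells add up to at most
\begin{align}
CR^2n_T=CT/(K\ell^2)+o(T).\label{eq:osc}
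\end{align}

\emph{Gain.} A \emph{cycle} of a cell is the time between two successive up steps of the skeleton across it. In one cycle, $S$ visits each site of the cell $2\ell$ times on average. On each of the two legs of the cycle, this count is dominated by a geometric variable with mean $2\ell$. The times spent in the cell during its cycles are thus i.i.d.\ with mean $2\ell^2$ and variance at most $C\ell^4$.

Let $f$ be the value of $\psi$ on the cell when a cycle starts. Within a batch, a vertex $v$ begins at that moment. By \eqref{eq:clock}, $\bar u$ agrees with the label of every vertex in progress, so $f=(h_v-h_{v^-})/3$. By \eqref{eq:tilt}, the sum over all cycles up to time $T$ satisfies
\begin{align}
2\ell^2\sum f\geq cT-o(T).\label{eq:ideal}
\end{align}

To compare this with \eqref{eq:gain}, group the cycles of each cell into runs of $q=\lceil\sqrt K\rceil$. For one run, let $O$ be the time spent in the cell, and let $\Omega\leq2$ be the oscillation of $\psi$ on the cell. The contributions of the run to the left sides of \eqref{eq:gain} and \eqref{eq:ideal} differ by at most
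\begin{multline*}
|O-2q\ell^2|+\Omega(O+2q\ell^2)\\
\leq3|O-2q\ell^2|+4q\ell^2\Omega.
\end{multline*}
There are at most $T/(q\ell^2)+o(T)$ runs, and $\E|O-2q\ell^2|\leq C\sqrt q\,\ell^2$. The oscillations add up to at most \eqref{eq:osc}. The total difference is thus at most $CT(q^{-1/2}+q/K)+o(T)$. For large $R$, this is less than half of the bound in \eqref{eq:ideal}, which proves \eqref{eq:gain}.
\end{proof}
\end{lemma}

\section{Drift Analysis}\label{sec:analysis}

\subsection{Simple Symmetric Random Walk}
We multiply a bounded number of the modulations above. This concentrates a thin population of servers so strongly that it serves a fixed fraction of the samples. One smaller instance of the problem carries the population along with the walk, and another serves the remaining samples.

\begin{lemma}\label{lem:rec}
There is an absolute constant $p\in(0,1)$ such that, for each $\epsilon>0$, there are an integer $s$ and a constant $C_\epsilon$ with
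\begin{align}
\gamma^\circ_{kk'R^s}\leq(1-p)\gamma^\circ_k+\epsilon\gamma^\circ_{k'}+\frac{C_\epsilon}{\log R}\label{eq:rec}
\end{align}
for all integers $k,k'\geq1$ and $R\geq R_0$.
\begin{proof}
Let $p=\theta/2$, and choose $r\geq1$ so that $\eta\triangleq e^{-r\theta^2/2}\leq\epsilon/12$. Apply Lemma~\ref{lem:field} to the same walk at the scales $\ell_i=kR^{i+1}$ for $1\leq i\leq r$, and define
\begin{align}
\rho_t(z)=\prod_{i=1}^r\big(1+\theta\psi_t^{(i)}(z)\big).
\end{align}
The strips of one scale are the cells of the next. By induction, the product of the first $i$ factors has mean one on each strip of scale $\ell_i$. In particular, with $L=kR^{r+2}$, the function $\rho_t/L$ is a probability distribution on each \emph{zone} $[aL,(a+1)L)$.

Since $\log(1+z)\geq z-z^2$ for $|z|\leq1/2$, \eqref{eq:gain} gives
\begin{align}
\sum_{t\leq T}\log\rho_t(S_t)\geq r\theta^2T-o(T).
\end{align}
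Each term is at most $r\theta$. So at least $pT-o(T)$ times $t\leq T$ are \emph{dense}, meaning that $\rho_t(S_t)\geq1/\eta$.

To bound the movement of $\rho_t$, update its factors one at a time. On a strip of scale $\ell_i$, the product of the coarser factors is a constant of size at most $2^r$. The product of the finer factors is nonnegative with mean one on each cell. When the $i$th factor changes, the partial sums of the change in $\rho$ are therefore monotone within each cell. At cell boundaries, they are at most $2^r$ times those of the change in $\psi^{(i)}$ in absolute value. By \eqref{eq:slow},
\begin{align}
\sum_{t\leq T}W_1(\rho_t-\rho_{t-1})\leq\frac{Cr2^rT}{\log R}+o(T).\label{eq:posts}
\end{align}

\emph{Posts.} Let $M=\lceil\eta L\rceil$. Since $\eta L\geq1$, we have $M\leq\min(L,2\eta L)$. In each zone, place $M$ posts at the quantiles $(j-\omega)/M$ of $\rho_t/L$, for $1\leq j\leq M$. Every site with $\rho_t\geq1/\eta$ carries a post. Averaged over $\omega\in(0,1)$, the total movement of the posts is $M/L$ times the left side of \eqref{eq:posts}. We fix an $\omega$ that does no worse than the average.

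\emph{Teams.} Serve the $L$-skeleton optimally with $k'$ servers, whose total movement is $\gamma_{k'}^\circ T/L+o(T)$. Replace each of them by two teams of $M$ servers, one in each adjacent zone. In a zone that holds any team, one team follows the posts and the others rest inside the zone.

A move of a skeleton server by $dL$, with $d\geq1$, now costs at most $2M(d+1)L+2ML\leq6MdL$. The second term pays for resting teams to take over vacated posts. These moves cost at most $12\eta\gamma_{k'}^\circ T+o(T)$ in total. The walk is always in a zone adjacent to the current point of its skeleton, so the teams serve every dense time.

\emph{Remaining samples.} Cut time into blocks of length $n=k^2R^2$. If $S$ avoids $\ell_1\Z$ during a block, then $\rho_t(S_t)$ is constant on that block. The starting points of the blocks equidistribute modulo $\ell_1$, up to parity. Hence the long run fraction of blocks that meet $\ell_1\Z$ is at most $C\sqrt n/\ell_1=C/R$. Asymptotically, at most a fraction $1-p+C/R$ of the blocks contain a time that is not dense.

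We serve these blocks optimally with $k$ further servers, which we always keep within the range of the current block. Keeping them there costs at most $Ck\sqrt n=Cn/R$ per block on average. The optimal costs $D$ of all the blocks are i.i.d., and Proposition~\ref{prop:rate} gives
\begin{align}
\E(D-\gamma_k^\circ n)_+\leq k\sqrt n=n/R.
\end{align}
Whichever blocks are left to them, these servers therefore move at most $((1-p)\gamma_k^\circ+C/R)T+o(T)$.

We have used $2k'M+k\leq kk'R^{r+3}$ servers. Adding the three costs proves \eqref{eq:rec} with $s=r+3$.
\end{proof}
\end{lemma}

\begin{corollary}\label{cor:simple}
We have $\gamma_k^\circ\leq C/\log k$ for all $k\geq2$.
\begin{proof}
Let $G(N)=\gamma^\circ_{2^N}$, $\beta=p/8$ and $\epsilon=\beta^2$. We show by induction that $G(N)\leq B/N$ for a large constant $B$. Any fixed initial range of $N$ is covered by $G\leq1$.

For large $N$, apply \eqref{eq:rec} with $k'=2^{\lceil\beta N\rceil}$, $R=2^{\lfloor\beta N/s\rfloor}$ and $k=2^N/(k'R^s)$. Then $\log_2k\geq(1-3\beta)N$, so
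\begin{align*}
NG(N)\leq\frac{1-p}{1-3\beta}B+\beta B+C\leq\Big(1-\frac p2\Big)B+C.
\end{align*}
This is at most $B$ if $B$ is large enough. Monotonicity extends the bound to all $k\geq2$.
\end{proof}
\end{corollary}

\subsection{General Random Walk}
The labels also give the lower bound. They divide a batch into about $R^2$ occupied boxes, and a channel with small drift can reach only a few of them.

\begin{theorem}\label{thm:main}
For every random walk satisfying \eqref{eq:steps} and every $k\geq2$,
\begin{align}
\frac{c}{\log k}\leq\gamma_k\leq\frac{C}{\sqrt{\log k}}.
\end{align}
If the steps are integer valued, then $\gamma_k\leq C/\log k$. If the steps have a density, then $\gamma_k\geq c/\sqrt{\log k}$.
\begin{proof}
We use the Skorokhod embedding: a walk satisfying \eqref{eq:steps} can be realized as a standard Brownian motion sampled at stopping times, whose increments are i.i.d.\ with mean $\sigma^2$.

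\emph{Upper bounds.} Each $x_t$ is within $\epsilon$ of the current point of the $\epsilon$-skeleton of the Brownian motion. This skeleton makes $\sigma^2T/\epsilon^2+o(T)$ steps during $T$ samples. Hence
\begin{align}
\gamma_k\leq\sigma^2\gamma_k^\circ/\epsilon+2\epsilon.
\end{align}
We take $\epsilon=1/\sqrt{\log k}$ and apply Corollary~\ref{cor:simple}. For integer steps we take $\epsilon=1$ instead. There is then no rounding error, and $\gamma_k\leq\sigma^2\gamma_k^\circ$.

\emph{Marked samples.} For the lower bounds, embed only the even samples $Y_i=x_{2i}$ in a Brownian motion. Then draw the odd samples independently from their conditional laws given $Y$. Fix a large integer $b$. Call the index $i$ \emph{marked} if the following conditions hold.
\begin{itemize}
\item We have $|x_{2i+1}-Y_i|\leq b$.
\item One of $Y_{i+1},\ldots,Y_{i+b}$ is at least $Y_i+2$, and another is at most $Y_i-2$.
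\item If the steps have a density, let $g_i$ be the conditional density of $x_{2i+1}$ given $Y$, and let
\begin{align*}
E_i=\{z:|z-Y_i|\leq b,\ g_i(z)\leq b\}.
\end{align*}
In this case, we also require that $x_{2i+1}\in E_i$ and $\int_{E_i}g_i\geq1/2$.
\end{itemize}
A centered walk is unbounded in both directions, so we can choose $b$ such that an index is marked with probability greater than $1/2$. The marks are stationary and finitely dependent.

Fold the $1$-skeleton by $z\mapsto\operatorname{dist}(z,2R\Z)$. This gives a reflected walk on $\{0,\ldots,R\}$. Cut it into batches with $K=\lceil A_1\log R\rceil$, and label them independently by Lemma~\ref{lem:label}. If this walk is at height $y\geq1$ when $Y_i$ is sampled, assign $i$ to the current vertex of height $y$. If it is at zero, assign $i$ to that visit to zero. By the second condition, a vertex or a visit to zero ends within $b$ indices of any marked index assigned to it. It therefore receives at most $b$ marked indices.

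Consider the first $J$ batches, with $J\to\infty$. They contain asymptotically $KR^2J/\sigma^2$ indices and $KRJ$ visits to zero. Let $c_1=1/(4b\sigma^2)$ and $R\geq1/c_1$. With probability tending to one, all their samples occur before
\begin{align}
T=\lceil3KR^2J/\sigma^2\rceil,
\end{align}
and at least $c_1KR^2J$ vertices receive a marked index. For each such vertex, keep the sample $x_{2i+1}$ of its first marked index. Discard all other samples.

\emph{Boxes.} A \emph{box} $Q$ is a nonempty set of kept samples that share a batch, a height and a value of $\lfloor Ru_v\rfloor$, and contains all such samples. Let $m_Q$ be its size. Within a batch, $\sum_Q(m_Q-K)_+\leq\sum_{y,j}|N_{y,j}-K|$. Choose the constant $A_1$ so that the right side of \eqref{eq:balance} is at most $c_1KR^2/4$. With probability tending to one,
\begin{align}
\sum_Q\min(m_Q,K)\geq c_1KR^2J/2.\label{eq:boxes}
\end{align}
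Let $\kappa(Q)=\min_{j\geq1}(j+D_j(Q))$, where $Q$ is read in time order. We claim that, when all kept samples occur before $T$,
\begin{align}
\sum_Q\kappa(Q)\leq C\big(kRJ+D_k(T)\big).\label{eq:charge}
\end{align}

To see this, restrict one channel of an optimal split to the kept samples of one batch, and let $V$ be the drift of the restriction. Describe a sample by its value $x$, its height $y$ and its scaled label $a=Ru_v\in[-2R,3R]$. Put $b'=2b+2$. Folding does not increase distances, so by \eqref{eq:clock}, any later sample $(x',y',a')$ satisfies
\begin{align}
|y'-y|&\leq|x'-x|+b',\\
a'-a&\geq-2|x'-x|-2b'.
\end{align}
Cut the channel greedily into segments. A segment that starts at $(x,y,a)$ ends just before the first sample with $|x'-x|>b'$ or $a'>a+1$. By the two inequalities, each segment meets at most $C$ boxes.

There are at most $V/b'$ cuts of the first kind. Across such a cut, the starting label drops by at most four times the change in the starting value. Every other cut raises the starting label by more than one, so there are at most $5R+4V$ of those. Splitting each segment by box thus gives at most $C(R+V)$ subsequences, with total drift at most $CV$. Summing over channels and batches proves \eqref{eq:charge}.

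\emph{Arbitrary steps.} We have $\kappa(Q)\geq1\geq\min(m_Q,K)/K$. Combining \eqref{eq:boxes} with \eqref{eq:charge} and taking expectations gives
\begin{align}
cR^2\leq kR+\gamma_kKR^2.\label{eq:final}
\end{align}
Let $R$ be a large constant multiple of $k$. Then $\gamma_k\geq c/K\geq c/\log k$.

\emph{Steps with a density.} Condition on the Brownian motion, the sampling times, the labels and the marks. This determines the boxes and the two events above. The kept samples are conditionally independent, with densities at most $2b$.

In a box $Q$, form $q=\lfloor\sqrt{m_Q}\rfloor$ groups of $q$ consecutive samples. Call a sample \emph{isolated} if its distance to every other sample of its group is at least $1/(16bq)$. This has conditional probability at least $3/4$. Let $n_l$ be the number of isolated samples in the $l$th group. Then
\begin{align}
\kappa(Q)\geq\frac{1}{16bq}\sum_{l=1}^q(n_l-q/2)_+.
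\end{align}
Indeed, the right side is at most $q/2$, so we need only consider splits into fewer than $q/2$ channels. In such a split, all but at most $q/2$ samples of a group follow a sample of the same group in their channel.

The conditional mean of $\kappa(Q)$ is therefore at least
\begin{align*}
\frac{q}{64b}\geq c\sqrt{m_Q}\geq\frac{c\min(m_Q,K)}{\sqrt K}.
\end{align*}
The left side of \eqref{eq:final} improves to $c\sqrt KR^2$, and we get $\gamma_k\geq c/\sqrt K\geq c/\sqrt{\log k}$.
\end{proof}
\end{theorem}

\begin{remark}
By \eqref{eq:mean}, $\E[D_k(T)]$ is already of order $\gamma_kT$ when $T\geq Ck^2\log^2k$. The lower bounds apply to any hierarchical scheme. After $d$ rounds of two-way splitting, the long run drift per sample is at least $c/d$ for every walk, and at least $c/\sqrt d$ for a Gaussian walk.
\end{remark}

\subsection{Sequential Splitting with Delay}
\begin{definition}
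A splitting rule has delay $w$ if the channel of $x_t$ is determined by $x_1,\ldots,x_{t+w}$ and independent randomness. Its rate is the lower limit, as $T\to\infty$, of the expected drift of the first $T$ samples divided by $T$. Let $\gamma_{k,w}$ be the infimum of these rates over rules with $k$ channels and delay $w$.
\end{definition}

\begin{theorem}\label{thm:delay}
Under \eqref{eq:steps}, we have $\gamma_{k,0}=\E|\delta_1|$ for every $k$. For $k,w\geq2$,
\begin{align}
\frac{c}{(\log\min(k,w))^\alpha}\leq\gamma_{k,w}\leq\frac{C}{(\log\min(k,w))^\alpha},
\end{align}
where $\alpha=1$ for integer valued steps and $\alpha=1/2$ for steps with a density.
\begin{proof}
For the upper bound, split blocks of length $w$ optimally into $k_1=\min(k,\lceil w^{1/3}\rceil)$ channels. As in Proposition~\ref{prop:rate}, the rate is at most $\gamma_{k_1}+Ck_1/\sqrt w$, and Theorem~\ref{thm:main} applies. For $w=0$, a single channel has rate $\E|\delta_1|$.

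Now fix any rule with delay $w$. Let $z_j(t)$ be the last value in channel $j$ at time $t$, or zero if the channel is empty. The total movement $V_T$ of these servers up to time $T$ exceeds the drift by $O(\sqrt T)$ in mean. For a nonnegative, convex, $1$-Lipschitz function $f$, consider
\begin{align*}
\Phi_t=\sum_jf(z_j(t)-x_{t+w}).
\end{align*}
The step $\delta_{t+w+1}$ is independent of everything in $\Phi_t$. A move of a server lowers the sum by at most its length, and $\E\Phi_T=O(\sqrt T)$. With $\Delta f(z)=\E f(z-\delta_1)-f(z)\geq0$, we obtain
\begin{align}
\sum_{t<T}\sum_j\E\,\Delta f(z_j(t)-x_{t+w})\leq\E V_T+O(\sqrt T).\label{eq:potential}
\end{align}
If $w=0$, take $f(z)=|z|$. One server is at $x_t$, so the left side is at least $T\E|\delta_1|$, which proves the first claim.

For $w\geq2$, let $n=\max(w,n_0)$ and $\Lambda=b_0\sqrt n$, where $n_0$ and $b_0$ are large constants. Take $f(z)=\sqrt{\Lambda^2+z^2}$. Since $f''\geq c/\Lambda$ on $[-2\Lambda,2\Lambda]$, we have $\Delta f\geq c/\Lambda$ on $[-\Lambda,\Lambda]$. Let $N_t$ count the servers within $\Lambda$ of $x_{t+w}$ at time $t$. Then \eqref{eq:potential} gives
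\begin{align}
\sum_{t<T}\E N_t\leq C\Lambda\,\E V_T+O(\sqrt T).\label{eq:near}
\end{align}

Let $k_0=\lfloor c_0\gamma_n\sqrt n\rfloor$ for a small constant $c_0$. By Theorem~\ref{thm:main}, $1\leq k_0\leq n$ if $n_0$ is large. Consider the event that the block $x_{t+1},\ldots,x_{t+n}$ has range at most $\Lambda/2$ and satisfies $D_{k_0}\geq\gamma_nn/2$. By Kolmogorov's inequality, Proposition~\ref{prop:rate} and Chebyshev's inequality, its probability is at least $1/2$.

On this event, let $V=V_{t+n}-V_t$. If the rule uses at most $k_0$ channels in the block, then $V\geq\gamma_nn/2$. Otherwise $k_0\leq N_t+2V/\Lambda$, because each server that is used but not counted by $N_t$ travels at least $\Lambda/2$. In both cases,
\begin{align}
V+\Lambda N_t\geq c\gamma_nn.
\end{align}
Take expectations, sum over $t\leq T-n$, and apply \eqref{eq:near}. This gives $\E V_T\geq c\gamma_nT-O(\sqrt T)$, so $\gamma_{k,w}\geq c\gamma_n$. We also have $\gamma_{k,w}\geq\gamma_k$, and the lower bound follows from Theorem~\ref{thm:main}.
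\end{proof}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
In this paper, we found the order of the minimum drift of a random walk that is split into $k$ channels. The drift per sample does tend to zero, but only logarithmically. Bringing it down to a small $\epsilon$ takes $\exp(\Theta(1/\epsilon))$ channels for integer steps and $\exp(\Theta(1/\epsilon^2))$ channels for steps with a density. The required delay obeys the same laws. Our arguments do not identify the leading constants. They also leave open the exact rate for step laws that are neither supported on a lattice nor absolutely continuous, which Theorem~\ref{thm:main} places between the two orders.

\end{document}
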